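\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\Size}{Size}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Cost of Provable Lipschitz Bounds\\ in Convolutional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks built from orthogonal convolutions and MaxMin activations have a provable Lipschitz bound under the $L_2$ norm. \citet{li2019} introduced the Block Convolution Orthogonal Parameterization (BCOP) so that this guarantee would cost little expressive power. We determine the cost. Consider the 1-Lipschitz convolutional maps with a fixed receptive field and a fixed, sufficiently large number of channels. Unconstrained networks approximate them to per-pixel error $\epsilon$ with size polynomial in $1/\epsilon$. We show that BCOP networks also do so on 1-D signals, but that on 2-D images the necessary and sufficient size is $\exp(\epsilon^{-1/2+o(1)})$. The upper bound is attained with $3\times3$ BCOP kernels, and one network serves all image sizes. The lower bound applies to ReLU and MaxMin networks certified layer by layer, and to ReLU networks certified by LipSDP, with or without weight sharing. It holds even for targets that a ReLU convolutional network of constant size computes exactly.
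\end{abstract}

\section{Introduction}
A known Lipschitz constant turns a classification margin into a robustness guarantee, and it turns a critic into a lower bound on a Wasserstein distance. The usual way to know the constant is to make every layer 1-Lipschitz. \citet{anil2019} observed that such networks tend to lose gradient norm with depth, and they proposed orthogonal weights and sorting activations as a remedy. \citet{li2019} carried this design over to convolutional networks by means of BCOP.

The question behind this line of work is how much expressive power the guarantee costs. Li et al.\ noted that their construction gives all orthogonal kernels in 1-D but only some of them in 2-D, and they suggested that a complete parameterization might lead to more powerful networks. Fully connected 1-Lipschitz networks have recently been shown to be universal approximators~\citep{goujon2026,murari2026}. For convolutional networks one wants more than this. The target acts locally, so the size of the network should depend on the receptive field and the accuracy, and not on the number of pixels. One would also hope that this size is comparable to that of an unconstrained network.

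In this work, we find the required size in 1-D and in 2-D. In 1-D it is polynomial in the inverse accuracy $1/\epsilon$. In 2-D its logarithm is $\epsilon^{-1/2}$, up to logarithmic factors. BCOP attains this rate, and no other parameterization of 1-Lipschitz convolutions improves the exponent. Hence there is an exponential gap between 1-D and 2-D, and completing the parameterization would not close it.

Both bounds come from studying the \emph{slack} $\|x-y\|^2-\|F(x)-F(y)\|^2$ of the target $F$. After shrinking $F$ by a factor $1-\epsilon$, we write the slack as a sum of nonnegative terms that each involve $O(\epsilon^{-1/2})$ pixels, and we compile this identity into a network. Conversely, a provably Lipschitz network gives a nonnegative factorization of its own slack. We construct a small convolutional network that is 1-Lipschitz because every perfect matching crosses every odd cut, and this fact is known to have no small factorization.

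\section{Background}
\subsection{Lipschitz Convolutional Maps}
\label{sec:maps}
An image with $n$ channels is a function $x:\Z_N^d\to\R^n$. Padding is cyclic, as in \citep{li2019}, and $\|\cdot\|$ is the $L_2$ norm. A \emph{convolutional map} of radius $r\ge1$ has the form
\[
F(x)_i=f(x_{i+W}),\qquad W=\{-r,\dots,r\}^d,\qquad f:(\R^n)^W\to\R^m .
\]
We write $\mathcal F(d,n,m,r)$ for the set of such maps that are 1-Lipschitz for every $N$. A convolutional map $g$ \emph{$\epsilon$-approximates} $F$ if its root-mean-square error per pixel is at most $\epsilon$:
\begin{equation}
\label{eq:approx}
\|g(x)-F(x)\|\le\epsilon N^{d/2}\quad\text{for all $N$ and all images $x$ with entries in $[-1,1]$.}
\end{equation}
Convolutional maps commute with periodic repetition of an image. It therefore suffices to check \eqref{eq:approx}, or the Lipschitz property, for all large $N$. The letters $c$ and $C$ denote positive constants that depend only on $d,n,m,r$.

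\subsection{Layerwise Networks and BCOP}
A \emph{layerwise network} is a composition of two kinds of layers. The first kind is a convolution with bias, of any kernel size, whose operator norm is at most 1. The second kind applies ReLU, the absolute value, or MaxMin to some channels. MaxMin maps a pair $(s,t)$ to $(\max(s,t),\min(s,t))$. The \emph{size} of a network is the sum of the channel counts of all layers, including the input.

A \emph{BCOP layer} of kernel size 3 is a product of an orthogonal $1\times1$ convolution and, along each axis, two kernels $[P\ \ I-P]$ with $P$ a symmetric projector. The kernel is centered and a bias is added. A \emph{BCOP network} appends zero channels to its input, applies BCOP layers separated by MaxMin on all channels, and returns $m$ of the channels. We allow projectors of any rank. They can be given half rank by doubling the channels~\citep[Theorem 3]{li2019}.

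\subsection{Lipschitz Certificates}
\label{sec:cert}
Our lower bound uses only the following property. For a function $u$, write $\Delta u=u(x)-u(y)$.

\begin{definition}
A map $g$ between Euclidean spaces has a \emph{certificate of size $s$} if there are real functions $u_k$ and $v_l$, at most $s$ in total, such that for all $x,y$
\begin{equation}
\label{eq:cert}
\|x-y\|^2-\|g(x)-g(y)\|^2=\sum_k\big[(\Delta u_k)^2-(\Delta|u_k|)^2\big]+\sum_l(\Delta v_l)^2 .
\end{equation}
\end{definition}

Every term on the right is nonnegative, and certificate sizes add under composition. An affine map on $\R^k$ whose matrix satisfies $\|A\|\le1$ has a certificate of size $k$, because $I-A^TA\succeq0$. The absolute value has size 1. So does MaxMin, with $u=(s-t)/\sqrt2$. ReLU has size 2, since with $t_\pm=\max(\pm t,0)$,
\[
(\Delta t)^2-(\Delta t_+)^2=\tfrac12\big[(\Delta t)^2-(\Delta|t|)^2\big]+(\Delta t_-)^2 .
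\]
Thus a layerwise network of size $s$ has a certificate of size $2sN^d$ on images of side $N$.

The definition also covers LipSDP with diagonal multipliers~\citep{fazlyab2019}. That method writes the slack of a ReLU network as a positive semidefinite form in the increments of the inputs and neurons, plus nonnegative multiples of the terms $\Delta t_+(\Delta t-\Delta t_+)=\frac14[(\Delta t)^2-(\Delta|t|)^2]$.

\subsection{Nonnegative Rank}
The nonnegative rank $\rank_+$ of a matrix is the least number of nonnegative rank-one matrices that sum to it. For a vertex set $U$ and a matching $M$, let $\cut(U,M)$ be the number of edges of $M$ with exactly one endpoint in $U$. We use one external result. It is the strengthening by \citet{braun2015} of the theorem of \citet{rothvoss2017} on the matching polytope.

\begin{fact}[\citep{braun2015}]
\label{fact:matching}
Fix $0<\beta<1$. For even $k$, let $U$ range over the odd subsets of $\{1,\dots,k\}$ and let $M$ range over the perfect matchings of this set. The matrix with entries $\cut(U,M)-1+\beta$ has nonnegative rank $2^{\Omega(k)}$.
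\end{fact}

\section{The Size of Provably Lipschitz Convolutional Networks}
Let $\Size(\epsilon)$ be the least $s$ such that every $F\in\mathcal F(d,n,m,r)$ is $\epsilon$-approximated by a layerwise network of size at most $s$. Without the norm constraints, size $\epsilon^{-C}$ suffices in every dimension, because $f$ is a Lipschitz function of a fixed number of variables~\citep{yarotsky2017}.

\begin{theorem}[Cost of a Provable Lipschitz Bound]
\label{thm:main}
Let $\epsilon$ be sufficiently small. If $d=1$, then $\Size(\epsilon)\le\epsilon^{-C}$. If $d=2$, $n\ge48$ and $m\ge3$, then
\[
\frac{c}{\sqrt{\epsilon\log(1/\epsilon)}}\ \le\ \log\Size(\epsilon)\ \le\ \frac{C\log(1/\epsilon)}{\sqrt\epsilon}.
\]
The same bounds hold if only BCOP networks are allowed.
\end{theorem}

We derive the upper bounds in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}.

\subsection{Constructing BCOP Networks}
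\label{sec:upper}
The construction separates the accuracy $\epsilon$ from the fraction $\eta$ of the Lipschitz constant that we give up.

\begin{theorem}[BCOP Approximation]
\label{thm:upper}
For every $F\in\mathcal F(d,n,m,r)$ and all $\epsilon,\eta\in(0,\frac12]$, the map $(1-\eta)F$ is $\epsilon$-approximated by a BCOP network of size at most
\[
\exp\big(C\,\eta^{-(d-1)/2}\log(1/\epsilon)\big).
\]
\end{theorem}

To approximate $F$ itself, we move the constant image $F(0)$ into the last bias. Then $\|f\|\le C$ on the cube, and the choice $\eta=c\epsilon$ gives the upper bounds in Theorem~\ref{thm:main}. For fixed $\eta$ the size is polynomial in $1/\epsilon$. The exponential cost thus comes from asking for a tight Lipschitz bound.

The proof in 2-D has three steps. First, we cut the slack into strips of height $L$. A smooth cutoff applied to the Jacobian loses only a factor $1+O(L^{-2})$, so $L\approx\eta^{-1/2}$ is enough. Second, a shortest-path argument splits each strip into nonnegative terms that involve $O(L)$ pixels (Appendix~\ref{app:local}). Third, these terms serve as Lagrange multipliers for a sequence of gradient steps that carries the input to the output (Appendix~\ref{app:network}).

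\subsection{A Lower Bound in 2-D}
\label{sec:lower}

\begin{theorem}[A Small Network with No Small Certificate]
\label{thm:lower}
There is a fixed ReLU convolutional architecture with 48 input channels, 3 output channels and a $2\times2$ receptive field that has the following property. For every large odd $N$, some choice of weights gives a map $F_N$ such that:
\begin{enumerate}
\item $F_N$ is 1-Lipschitz on images of every size.
\item Let $\epsilon\le c/(N^2\log N)$, and let $g$ be any map on $N\times N$ images such that $\|g(x)-F_N(x)\|\le\epsilon N$ for all $x$ with entries in $[-1,1]$. Then every certificate of $g$ has size at least $2^{cN}$.
\end{enumerate}
\end{theorem}

Given $\epsilon$, take the largest odd $N$ allowed in part 2. By Section~\ref{sec:cert}, a layerwise network that $\epsilon$-approximates $F_N$ has size at least $2^{cN}/(2N^2)$. Further input channels can be ignored and further output channels set to zero, which changes the certificate size by $O(N^2)$. This proves the lower bound in Theorem~\ref{thm:main}.

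The map $F_N$ checks locally whether an image encodes an odd set or a perfect matching. It has a slight gain at one corner of each encoded square. The gain is paid for by a loss at an edge that crosses the cut, which may lie anywhere in the square (Appendix~\ref{app:hard}).

The proof also applies to robust classification (Appendix~\ref{app:lower}). It gives two classes of images on which $F_N$, followed by global pooling, has margin $\mu_0\approx N/2$. Any classifier with margin at least $(1-c/(N^2\log N))\mu_0$ on all of these images needs a certificate of size $2^{cN}$.

The weights of $F_N$ depend on the accuracy. At the price of one more logarithm, a single target is hard at all accuracies.

\begin{theorem}[A Single Hard Target]
\label{thm:single}
There is $F_*\in\mathcal F(2,48,3,1)$ such that, for every small $\epsilon$, each layerwise network that $\epsilon$-approximates $F_*$ has size at least $\exp\big(c\,\epsilon^{-1/2}\log^{-3/2}(1/\epsilon)\big)$.
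\end{theorem}

\section{Related Work}
\paragraph{Orthogonal Convolutions}
Parameterizations that followed BCOP use the Cayley transform~\citep{trockman2021}, the matrix exponential~\citep{singla2021} and paraunitary systems~\citep{su2022}. Our lower bound allows arbitrary linear contractions, so it applies to all of them.

\paragraph{Universal Approximation}
\citet{anil2019} proved universality under constraints that use the $L_\infty$ norm in the hidden layers. The spectral norm case was studied in \citep{neumayer2023}, and scalar residual networks in \citep{murari2025}. \citet{goujon2026} and \citet{murari2026} proved universality for vector-valued maps in a fixed dimension. Depth bounds and simulations between layer types are studied in \citep{depth2027}.

The closest construction to ours is Goujon's, which moves $(x,0)$ to $(0,F(x))$ by a chain of proximal maps. Appendix~\ref{app:network} uses the same motion, which goes back to \citet{alexander1985}. Its steps are convex potential layers~\citep{meunier2022}, and we embed them in orthogonal layers by the linear-combination-of-unitaries method~\citep{childs2012}.

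\paragraph{Localization}
Our cutoff estimate is a form of the IMS localization formula~\citep{cycon1987}. Dynamic programming on shifted strips is the method of \citet{baker1994}, and the potentials along a strip are storage functions in the sense of \citet{willems1972}.

\paragraph{Extension Complexity}
Nonnegative rank measures the size of linear programs~\citep{yannakakis1991}. \citet{hrubes2012} related the nonnegative rank of shifted distance matrices to formula size. \citet{hertrich2024} used extension complexity to bound the size of monotone and input-convex networks. Tilings are a standard way to place a hard problem in a translation-invariant system~\citep{gottesman2009}. The additional difficulty here is that the target must be local and 1-Lipschitz on all real images, including those that encode nothing. To our knowledge, neither bound on the rate in Theorem~\ref{thm:main} was known.

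\section{Conclusion and Future Work}
We showed that provably 1-Lipschitz convolutional networks need polynomial size in 1-D and size $\exp(\epsilon^{-1/2+o(1)})$ in 2-D, and that BCOP attains both rates. These are worst-case statements about tight Lipschitz bounds, and they do not address training. We have not removed the logarithmic factors or minimized the number 48. For $d\ge3$, applying $F_N$ to each 2-D slice shows that the exponent lies between $1/2$ and $(d-1)/2$. Its value remains open.

\appendix

\section{Local Decomposition of the Slack}
\label{app:local}
It suffices to prove Theorem~\ref{thm:upper} with error $C\epsilon$ and for large $N$. We make three reductions.
\begin{enumerate}
\item We may assume that $f$ is smooth. Replace $F(x)$ by $\mathbb E\,F(x+\xi)$, where the entries of $\xi$ are i.i.d.\ with a smooth density supported in $[-\epsilon,\epsilon]$. The new map lies in $\mathcal F$ and is within $C\epsilon$ of $F$.
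\item We may assume that $f(0)=0$, by changing the last bias. Then $\|f\|\le C$ on the cube.
\item Fix an $\epsilon$-dense set $\Sigma\subset[-1,1]^n$ with $0\in\Sigma$ and $2\le|\Sigma|\le(C/\epsilon)^n$. Both $F$ and the network are 1-Lipschitz, so it suffices to treat images with pixels in $\Sigma$.
\end{enumerate}
Put $G=(1-\eta)F$.

\begin{lemma}[Local Decomposition]
\label{lem:local}
There are a box $S\supseteq W$ with $|S|\le C\eta^{-(d-1)/2}$ and a function $\phi:\Sigma^S\times\Sigma^S\to[0,C]$ such that, for all large $N$ and all images $x,y$ with pixels in $\Sigma$,
\begin{equation}
\label{eq:local}
\|x-y\|^2-\|G(x)-G(y)\|^2=\sum_{i\in\Z_N^d}\phi(x_{i+S},y_{i+S}).
\end{equation}
\end{lemma}

\begin{proof}
Let $z=x-y$, and let $J$ be the average of the Jacobian of $F$ over the segment from $y$ to $x$. Then $\|J\|\le1$ and $Jz=F(x)-F(y)$. For $w\in W$ put $v_{i,w}=J_{i,i+w}z_{i+w}$. This vector depends only on the restrictions of $x$ and $y$ to $i+W$, and $\|v_{i,w}\|\le\|z_{i+w}\|$.

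\paragraph{Step 1: cutting into strips.}
Write $\bar\imath$ for the last $d-1$ coordinates of a site $i$. For an integer $L\ge1$, define $\chi$ on $\Z^{d-1}$ by $\chi(k)\propto\prod_a(L-|k_a|)_+$ and $\sum_k\chi(k)^2=1$. For $d=1$ this is the number 1. A unit shift changes $\chi$ by at most $\sqrt3/L$ in norm. Hence for $w,w'\in W$,
\[
\sum_k\chi(k+\bar w)\chi(k+\bar w')=1-\rho_{ww'},\qquad
\rho_{ww'}=\tfrac12\|\chi(\cdot+\bar w)-\chi(\cdot+\bar w')\|^2\le C/L^2 .
\]
For $k\in\Z_N^{d-1}$ let $\chi_k(i)=\chi(\bar\imath-k)$, and put
\[
M_k=\|\chi_kz\|^2-\|J(\chi_kz)\|^2\ \ge0 .
\]
The value of $J(\chi_kz)$ at $i$ is $\sum_w\chi_k(i+w)v_{i,w}$. Summing over $k$ gives
\[
\sum_kM_k=\|z\|^2-\|Jz\|^2+\sum_iR_i,\qquad R_i=\sum_{w,w'}\rho_{ww'}\ip{v_{i,w}}{v_{i,w'}} .
\]
Let $Z_i=|W|^{-1}\sum_w\|z_{i+w}\|^2$, so that $\sum_iZ_i=\|z\|^2$ and $|R_i|\le CL^{-2}Z_i$. Put $\zeta=(1-\eta)^{-2}-1\in[\eta,3]$, and choose $L=O(\eta^{-1/2})$ so that $|R_i|\le\zeta Z_i$. Then
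\begin{equation}
\label{eq:strips}
(1+\zeta)\|z\|^2-\|Jz\|^2=\sum_kM_k+\sum_i(\zeta Z_i-R_i).
\end{equation}
Each term of the last sum lies in $[0,C]$ and depends only on the pixels in $i+W$.

\paragraph{Step 2: cutting each strip.}
Let $S=\{-r,\dots,r\}\times S'$ with $S'=\{-L-2r,\dots,L+2r\}^{d-1}$. Let $\omega_t$ be the restriction of the pair $(x,y)$ to the cross-section $\{t\}\times(k+S')$. Grouping the terms of $M_k$ by the first coordinate of $i$ gives
\[
M_k=\sum_{t\in\Z_N}\ell(\omega_{t-r},\dots,\omega_{t+r}).
\]
The function $\ell$ does not depend on $k$ or $N$, and $|\ell|\le C$ because $\sum\chi^2=1$.

Consider the directed graph whose vertices are the words of $2r$ cross-sections. Each word of length $2r+1$ is an edge from its prefix to its suffix, with weight $\ell$. Every closed walk has nonnegative weight. Indeed, after enough repetitions its length is a large $N$, and its weight is then $M_0$ for some pair of images.

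Let $\Pi(o)$ be the least weight of a walk from a fixed vertex to $o$. Any vertex can be reached from any other in $2r$ steps, so $|\Pi|\le C$. The reduced weight $\ell+\Pi(\text{prefix})-\Pi(\text{suffix})$ lies in $[0,C]$. Its sum over $t$ is still $M_k$, since the potentials telescope. Its term at $(t,k)$ depends only on the pixels in $(t,k)+S$. Substituting into \eqref{eq:strips} and dividing by $1+\zeta$ proves \eqref{eq:local}.
\end{proof}

\section{From the Decomposition to a BCOP Network}
\label{app:network}
Let $D=|\Sigma|^{|S|}$. We construct a BCOP network of size $(D/\epsilon)^C$ that has error $C\epsilon$ on images with pixels in $\Sigma$. By Lemma~\ref{lem:local}, this proves Theorem~\ref{thm:upper}.

\subsection{Pattern Features}
A \emph{partial pattern} is a map from a nonempty subset of $S$ to $\Sigma\setminus\{0\}$. Choose one partial pattern from each translation class. There are fewer than $D$ of them. Let $\Phi(y)$ be the image with one channel for each chosen pattern, equal to 1 at $i$ if $y$ contains that pattern translated by $i$, and 0 otherwise.

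The functions on $\Sigma$ have a basis consisting of the constant 1 and the indicators of the nonzero symbols. For large $N$, the entries of $\Phi$ are distinct nonconstant members of the corresponding product basis. Hence \emph{the constant 1 and the entries of $\Phi$ are linearly independent functions of $y$}.

Every function of $y_{i+S}$ is an affine combination of entries of $\Phi(y)$. By inclusion--exclusion, the coefficients are at most $2^{|S|}\le D$ times its maximum absolute value. Let $e(y)_{i,p}=\mathbf 1[y_{i+S}=p]$ for $p\in\Sigma^S$. Since $G(0)=0$, we obtain
\[
y=X\Phi(y),\quad G(y)=Y\Phi(y),\quad e(y)=E\Phi(y)+e(0),\quad
\tfrac12\big(\|y\|^2-\|G(y)\|^2\big)=\ip{q}{\Phi(y)} .
\]
Here $X,Y,E$ are convolutions supported in $S-S$ with coefficients at most $CD$, and $q$ is a constant image.

Fix $x$ and put $\nu_{i,p}=\frac12\phi(x_{i+S},p)\ge0$. Equation \eqref{eq:local} says that half the slack equals $\ip{\nu}{e(y)}$ for every $y$. Setting $y=x$ gives the first identity below. Comparing the coefficients of $\Phi(y)$ gives the second:
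\begin{equation}
\label{eq:kkt}
\ip{\nu}{e(x)}=0,\qquad q-X^Tx+Y^TG(x)=E^T\nu .
\end{equation}

\subsection{Gradient Steps}
Let $\delta=\epsilon/D$. Choose an integer $T$ and a step $h\le\epsilon^3$ with $2hT=1-\epsilon^2$, and define
\[
a_0=1,\quad a_{t+1}=a_t-h/a_t,\qquad b_0=\epsilon,\quad b_{t+1}=b_t+h/b_t .
\]
Squaring shows that $a_t,b_t\ge\epsilon$ for $t\le T$ and that $1\le b_T^2\le1+Th^2/\epsilon^2\le1+\epsilon$. The state $u=(\alpha,\beta,\gamma)$ of the network will follow the path
\[
p_t=\big(a_tx,\ b_tG(x),\ \delta\Phi(x)\big).
\]
For every $x$, the point $p_t$ satisfies the inequalities
\[
-E\gamma/\delta-e(0)\le0,\qquad \pm(\alpha/a_t-X\gamma/\delta)\le0,\qquad \pm(Y\gamma/\delta-\beta/b_t)\le0 .
\]
Let $K=|S-S|$. Divide these inequalities by a number $B=(D/\epsilon)^C$ and write them as $A_tu+k\le0$. We take $B$ large enough that each of the $K$ taps of the convolution $A_t$ has norm at most $1/K$. In particular $\|A_t\|\le1$. Define
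\begin{equation}
\label{eq:step}
u_0=(x,0,0),\qquad u_{t+1}=u_t-A_t^T\relu(A_tu_t+k)-(0,0,hq/\delta).
\end{equation}
The weights and biases in \eqref{eq:step} do not depend on $x$ or $N$.

\begin{lemma}[Tracking]
$\|u_T-p_T\|^2\le C(\epsilon^2+hB^2D)N^d$.
\end{lemma}

\begin{proof}
Attach to the inequalities the nonnegative multipliers $w=hB\,(\nu,\ x_\pm,\ G(x)_\pm)$. By \eqref{eq:kkt},
\[
\ip{w}{A_tp_t+k}=0,\qquad A_t^Tw=h\big(x/a_t,\ -G(x)/b_t,\ -q/\delta\big).
\]
Therefore $p_{t+1}=p_t-A_t^Tw-(0,0,hq/\delta)$. Put $z_t=u_t-p_t$ and $v=\relu(A_tu_t+k)$, so that $z_{t+1}=z_t-A_t^T(v-w)$.

Since $A_tp_t+k\le0$, we have $\ip{A_tz_t}{v}\ge\ip{A_tu_t+k}{v}=\|v\|^2$. Since $w\ge0$, we have $\ip{A_tz_t}{w}=\ip{A_tu_t+k}{w}\le\ip vw$. Consequently
\[
\|z_{t+1}\|^2\le\|z_t\|^2-2\|v\|^2+2\ip vw+\|v-w\|^2\le\|z_t\|^2+\|w\|^2 .
\]
Finally, $\|z_0\|^2\le(C\epsilon^2+\delta^2D)N^d$, $\|w\|^2\le Ch^2B^2DN^d$ and $T\le1/h$.
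\end{proof}

Take $T=(D/\epsilon)^{O(1)}$ so large that $h\le\epsilon^3/(B^2D)$. Then the $\beta$-channels of $u_T$ are within $C\epsilon N^{d/2}$ of $G(x)$.

\subsection{Exact Implementation by BCOP and MaxMin}
With diagonal projectors, a BCOP layer shifts each channel by any chosen offset in $\{-1,0,1\}^d$ and applies any orthogonal matrix. All activations of a finite network are bounded on the cube, uniformly in $N$. We can therefore turn off MaxMin on a pair by adding a large bias to one channel and removing it in the next layer.

Each step of \eqref{eq:step} receives its own block of zero channels. Using these, we form an orthogonal convolution $O$ in three stages.
\begin{enumerate}
\item Map $u$ to $K$ copies of $u/\sqrt K$.
\item Shift the copies by the $K$ offsets in $S-S$.
\item Apply an orthogonal matrix that contains, as a block, the taps of $\sqrt K A_t$ placed side by side. Such a matrix exists because this block has norm at most 1.
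\end{enumerate}
One group of output channels of $O$ now holds $z=A_tu$. We apply MaxMin to $z$ and further channels that hold the constant $-k$, which replaces $z$ by $\min(z,-k)=z-\relu(z+k)$. Then we apply $O^T$. The channels of $u$ now hold $u-A_t^T\relu(A_tu+k)$, and a bias completes the step. The auxiliary channels are not used again.

A step takes $D^C$ channels and layers, so the network has size $(D/\epsilon)^C$. This proves Theorem~\ref{thm:upper}.\qed

\section{Construction of the Hard Map}
\label{app:hard}
\subsection{Tilings for Odd Sets and Matchings}
Pixel $(i,j)$ lies in column $i$ and row $j$. A \emph{domino} is a pair of pixels $(o,o+e)$, where $e$ is one of the directions $\mathsf H=(1,0)$, $\mathsf V=(0,1)$, $\mathsf D=(1,1)$. A \emph{flag set} is a subset of $\{\mathsf H,\mathsf V,\mathsf D\}$ whose size is not 2. Bits are added modulo 2. We use two disjoint alphabets.
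\begin{itemize}
\item A symbol of $\mathcal A$ is a flag set with bits $(\rho,\gamma,\pi)$. We require $\rho=\gamma$ if $\mathsf D$ is present, and $(\rho,\gamma,\pi)=(1,1,0)$ if all three flags are present.
\item A symbol of $\mathcal B$ is a flag set with bits $(h,v,s,t)$. All four bits are 0 if $\mathsf H$ or $\mathsf V$ is present. We require $s+t=1$ for the flag set $\{\mathsf D\}$, and $s=t$ for the empty flag set.
\end{itemize}
There are $29+19=48$ symbols. Two symbols of one alphabet are \emph{legal} on a domino of direction $e$ if they agree on the flag $e$ and obey the following rule. Primes refer to the second pixel.
\begin{center}
\begin{tabular}{cccc}
\toprule
 & $\mathsf H$ & $\mathsf V$ & $\mathsf D$\\
\midrule
$\mathcal A$ & $\rho'=\rho$ & $\gamma'=\gamma$ & $\pi'=\pi+\rho'$ if the flag $\mathsf D$ is present\\
$\mathcal B$ & $h'=h+s'$ & $v'=v+t'$ & no rule\\
\bottomrule
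\end{tabular}
\end{center}

A \emph{labeling} assigns a pair $(a,b)\in\mathcal A\times\mathcal B$ to each pixel. A pair is \emph{mismatched} if its flag sets differ. A matched pair is a \emph{corner} if it has all three flags, and it is a \emph{cut} if $s=t=1$ and $\rho\ne\gamma$. A pixel is \emph{defective} if it is mismatched or lies in a domino that is illegal in either alphabet.

Fix an integer $\Lambda\ge2$ and a labeling of a torus of side at least $4\Lambda$. For each corner $q$, let $k_q\in\{0,\dots,\Lambda\}$ be largest such that $Q_q=q+[0,k_q)^2$ contains no defective pixel and no corner other than $q$. Put $Q_q^+=q+[0,k_q]^2$.

\begin{lemma}[Squares]
\label{lem:squares}
The squares $Q_q$ are pairwise disjoint, and each pixel lies in at most five of the squares $Q_q^+$. For each corner $q$, either $k_q=\Lambda$, or $Q_q^+$ contains a defective pixel, or $Q_q$ contains a cut.
\end{lemma}

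\begin{proof}
In a square without defects, each flag propagates along its own direction. Suppose that $Q_q$ and $Q_{q'}$ meet, with $q\ne q'$, and let $o$ be the lower left pixel of their intersection. It is neither $q$ nor $q'$. It therefore lies in the bottom row of one square and in the left column of the other. So it has the flags $\mathsf H$ and $\mathsf V$ and is a corner, which is a contradiction.

If $o\in Q_q^+$, then either $k_q=0$ and $q=o$, or $Q_q$ meets $o-\{0,1\}^2$. This gives the bound five.

For the last claim, take $q=(0,0)$. Suppose that $k=k_q<\Lambda$ and that $Q_q^+$ has no defective pixel. Then $k\ge1$, and row $k$ or column $k$ of $Q_q^+$ contains another corner. The pixel $(k,k)$ receives a flag from that corner and the flag $\mathsf D$ from $q$, so it is a corner. Thus rows $0$ and $k$ carry $\mathsf H$, and columns $0$ and $k$ carry $\mathsf V$. The interior $[1,k-1]^2$ has the flag $\mathsf D$ on its main diagonal. It has no other flag, since any other flag would propagate to row 0 or column 0 and create a second corner in $Q_q$.

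Let $u_i$ be the common value of $\rho$ and $\gamma$ at $(i,i)$. Then $\rho=u_j$ and $\gamma=u_i$ at $(i,j)$. The bit $\pi$ vanishes at both ends of the diagonal and $u_k=1$, so $\sum_{i=1}^{k-1}u_i=1$. The bits $h,v,s,t$ vanish on the boundary. Hence $s$ sums to 0 along each interior row, and $t$ sums to 0 along each interior column. Summing over the interior,
\[
0=\sum_{i,j}(u_js_{ij}+u_it_{ij})=\sum_iu_i+\sum_{i\ne j}s_{ij}(u_i+u_j)\pmod 2 .
\]
The last sum is therefore odd, and any nonzero term of it is a cut in $Q_q$.
\end{proof}

\subsection{The Network}
We need the standard bound on effective resistance in a planar grid. For a square $Q$ of side $k\le\Lambda+1$ and $\psi:Q\to\R$, let $\mathcal E_Q$ be the sum of $(\psi_o-\psi_{o'})^2$ over the dominoes $(o,o')$ in $Q$. There is an absolute constant $C_0$ such that
\begin{equation}
\label{eq:resistance}
(\psi_q-\psi_o)^2\le C_0\log\Lambda\cdot\mathcal E_Q\qquad\text{for all }q,o\in Q .
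\end{equation}
To see this, keep only horizontal and vertical dominoes and reflect $\psi$ onto the torus $\Z_{2k}^2$, which multiplies the energy by 4. The Laplacian eigenvalue at frequency $\omega\in(-k,k]^2$ is at least $c\|\omega\|^2/k^2$. Cauchy--Schwarz in the Fourier basis then gives the factor $C\sum_{\omega\ne0}\|\omega\|^{-2}=O(\log\Lambda)$.

For large odd $N$, set
\[
\Lambda=4N,\qquad \kappa=\frac1{720\,C_0\log\Lambda},\qquad \tau=\frac{\kappa}{\Lambda^2},\qquad \lambda=\sqrt{\frac{1-\tau}{12}} .
\]
Note that $\kappa\to0$ as $N\to\infty$. Let $V(a,b)$ be $5$ for a mismatched pair, $1$ for a cut, $-\frac34$ for a corner, and $0$ otherwise.

Choose vectors $p_a,p_b\in\R^{48}$ of squared norm $\frac12$, orthogonal within each alphabet, with $\ip{p_a}{p_b}=-\kappa V(a,b)/2$. They exist because this Gram matrix is positive definite for small $\kappa$. Then
\begin{equation}
\label{eq:pixel}
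\|p_a-p_b\|^2=1+\kappa V(a,b).
\end{equation}
Put $g_{ab}=(p_a-p_b)/\|p_a-p_b\|^2$.

For each direction $e$, let $A_e\subset\R^{96}$ consist of the points $(p_a,p_{a'})$ with $(a,a')$ legal, and define $B_e$ in the same way from $\mathcal B$. Let $\Gamma_e$ consist of the vectors $\pm(g_{ab},g_{a'b'})$ with $(a,a')$ and $(b,b')$ both legal, together with $\pm\frac12$ times the standard basis vectors. Let $\dist_e$ be the distance in the norm $w\mapsto\max_{g\in\Gamma_e}\ip gw$. By construction $\dist_e(A_e,B_e)\ge2$. Define
\[
\sigma_e(w)=\big(1-\dist_e(w,A_e)\big)_+-\big(1-\dist_e(w,B_e)\big)_+,\qquad
F_N(x)_{o,e}=\lambda\,\sigma_e(x_o,x_{o+e}).
\]
The two terms of $\sigma_e$ are never both nonzero. Hence $\sigma_e$ equals $1$ on $A_e$ and $-1$ on $B_e$, and its gradient lies in $\Gamma_e\cup\{0\}$ almost everywhere. It vanishes outside $[-3,3]^{96}$. It is built from affine functions by a fixed arrangement of maxima, minima and differences, so one ReLU architecture computes every $F_N$.

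\subsection{The Lipschitz Bound}
\begin{lemma}
\label{lem:lip}
$F_N$ is 1-Lipschitz on images of every size.
\end{lemma}

\begin{proof}
By Section~\ref{sec:maps}, we may assume that the side of the image is at least $4\Lambda$. The map is continuous and piecewise affine. It therefore suffices to show that $\|Jz\|\le\|z\|$, where $z$ is any image and $J$ is the Jacobian on any piece.

\paragraph{Step 1: a labeling from $z$.}
Let $\hat g_{ab}=g_{ab}/\|g_{ab}\|$. Label each pixel $o$ by a pair $\theta_o$ that maximizes $|\ip{z_o}{\hat g_\theta}|$. Define $\psi_o\ge0$ by $\|z_o\|^2=(1+\kappa V(\theta_o))\psi_o^2$. By \eqref{eq:pixel}, $|\ip{z_o}{g_{\theta_o}}|\le\psi_o$.

Distinct pairs satisfy $|\ip{\hat g_\theta}{\hat g_{\theta'}}|\le\frac12+O(\kappa)$. For $\theta\ne\theta_o$ it follows that
\[
2\ip{z_o}{\hat g_\theta}^2\le\ip{z_o}{\hat g_\theta}^2+\ip{z_o}{\hat g_{\theta_o}}^2\le\big(\tfrac32+O(\kappa)\big)\|z_o\|^2 .
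\]
Thus $|\ip{z_o}{g_\theta}|\le0.9\,\psi_o$ for small $\kappa$. The same bound holds with $g_\theta$ replaced by half a basis vector or by $0$.

\paragraph{Step 2: one domino.}
Let $\lambda\xi$ be the entry of $Jz$ at the domino $(o,o')$. Step 1 gives $|\xi|\le\psi_o+\psi_{o'}$, so
\[
2\psi_o^2+2\psi_{o'}^2-\xi^2\ge(\psi_o-\psi_{o'})^2 .
\]
Suppose that the labels of the domino are illegal. The set $\Gamma_e$ uses only legal dominoes, so the factor $0.9$ applies at one end at least. Then $|\xi|\le\psi_o+\psi_{o'}-0.1\min(\psi_o,\psi_{o'})$, and
\[
2\psi_o^2+2\psi_{o'}^2-\xi^2\ge(\psi_o-\psi_{o'})^2+\tfrac1{10}\psi_o\psi_{o'}
\ge\tfrac12(\psi_o-\psi_{o'})^2+\tfrac1{20}(\psi_o^2+\psi_{o'}^2).
\]
Each pixel lies in six dominoes. We also have $12\lambda^2=1-\tau$, $\lambda^2\ge\frac1{24}$, and $5\kappa\le\frac1{480}$ for large $N$. Let $\mathcal E$ be the sum of $(\psi_o-\psi_{o'})^2$ over all dominoes. Summing the bounds above gives
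\begin{equation}
\label{eq:form}
\|z\|^2-\|Jz\|^2\ \ge\ \frac{\mathcal E}{48}+\tau\sum_o\psi_o^2
+\kappa\Big(\sum_{o\text{ cut}}\psi_o^2+5\sum_{o\text{ defective}}\psi_o^2-\frac34\sum_{q\text{ corner}}\psi_q^2\Big).
\end{equation}

\paragraph{Step 3: paying for the corners.}
For a corner $q$ and any $o\in Q_q^+$, inequality \eqref{eq:resistance} gives
\[
\tfrac34\kappa\psi_q^2\le\kappa\psi_o^2+3\kappa(\psi_q-\psi_o)^2\le\kappa\psi_o^2+\tfrac1{240}\mathcal E_{Q_q^+}.
\]
We choose $o$ by Lemma~\ref{lem:squares}. If $k_q=\Lambda$, we average over $o\in Q_q$, and the first term becomes $\tau\sum_{o\in Q_q}\psi_o^2$. Otherwise we take a defective pixel of $Q_q^+$ or a cut in $Q_q$.

Now sum over $q$. The squares $Q_q$ are disjoint, so each cut and each term $\tau\psi_o^2$ is used at most once. Each defective pixel and each domino is used at most five times. Hence the right side of \eqref{eq:form} is nonnegative.
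\end{proof}

\section{Proofs of the Lower Bounds}
\label{app:lower}
\begin{lemma}[Margins Give Factorizations]
\label{lem:rank}
Let $\mathcal X,\mathcal Y$ be finite sets, where $\mathcal X$ has diameter at most $R$. Let $f$ be a real function with a certificate of size $s$ such that $f\ge\mu>0$ on $\mathcal X$ and $f\le-\mu$ on $\mathcal Y$. Put $s'=s+4$. For every $\xi>0$,
\[
\rank_+\big(\|x-y\|^2-4\mu^2+\xi\big)_{x\in\mathcal X,\,y\in\mathcal Y}\le s'\big(R\sqrt{s'/\xi}+2\big)+1 .
\]
\end{lemma}

\begin{proof}
Clip $f$ to $[-\mu,\mu]$ using two ReLUs. The result has a certificate of size $s'$, and on $\mathcal X\times\mathcal Y$ the left side of \eqref{eq:cert} equals $\|x-y\|^2-4\mu^2$. A term of the first kind equals $4u_+(x)u_-(y)+4u_-(x)u_+(y)$, so it has nonnegative rank at most 2.

Consider a term $(\Delta v)^2$. By \eqref{eq:cert} the function $v$ is 1-Lipschitz, so $v(\mathcal X)$ lies in an interval of length $R$. Cover this interval by at most $R\sqrt{s'/\xi}+2$ grid points $z_l$ with spacing $\sqrt{\xi/s'}$. Write $v(x)=\sum_la_l(x)z_l$ as a convex combination of two adjacent grid points. Then
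\[
\sum_la_l(x)\,(z_l-v(y))^2=(\Delta v)^2+\omega_v(x),\qquad 0\le\omega_v(x)\le\xi/s',
\]
where $\omega_v(x)$ is the variance of the combination. The left side is a sum of nonnegative rank-one matrices. After all the terms have been treated, what remains is $\xi-\sum_v\omega_v(x)\ge0$, which has rank at most one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Part 1 is Lemma~\ref{lem:lip}. For part 2, place the flag $\mathsf H$ on row 0 of $\Z_N^2$, the flag $\mathsf V$ on column 0, and the flag $\mathsf D$ on the main diagonal. The vertex set $\{1,\dots,N-1\}$ has even size.

For an odd vertex set $U$, let $u_0=1$ and $u_i=\mathbf 1[i\in U]$ for $i\ge1$. Give pixel $(i,j)$ the bits $\rho=u_j$ and $\gamma=u_i$. Put $\pi=u_1+\dots+u_i$ at $(i,i)$, and $\pi=0$ off the diagonal. Every domino is legal, including the one that closes the diagonal, because $|U|$ is odd. Replacing each symbol $a$ by $p_a$ gives an image $x^U$.

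For a perfect matching $M$ and each of its edges $\{j,i\}$ with $j<i$, put $s=1$ at $(j,j)$ and $(i,j)$, and put $t=1$ at $(i,j)$ and $(i,i)$. All other bits $s,t$ are 0. Let $h$ be the partial sums of $s$ along rows, and let $v$ be the partial sums of $t$ along columns. Again every domino is legal. Replacing each symbol $b$ by $p_b$ gives an image $y^M$.

Together the two tilings have no mismatch, one corner, and $\cut(U,M)$ cuts. By \eqref{eq:pixel},
\[
\|x^U-y^M\|^2=N^2+\kappa\big(\cut(U,M)-\tfrac34\big).
\]
All $3N^2$ entries of $F_N(x^U)$ equal $\lambda$, and all entries of $F_N(y^M)$ equal $-\lambda$. Let $\ell$ be the sum of all entries divided by $\sqrt3N$, which is a functional of norm 1. Then $\ell\circ F_N$ takes the values $\pm\mu_0$ on the two classes, where
\[
4\mu_0^2=(1-\tau)N^2=N^2-\kappa/16 .
\]
Define $\mu>0$ by $4\mu^2=N^2-\kappa/8$, so that $\mu_0-\mu\ge\kappa/(64N)$.

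Suppose that $\epsilon\le\kappa/(64N^2)$ and that $g$ has a certificate of size $s$. Then $f=\ell\circ g$ satisfies $f(x^U)\ge\mu$ and $f(y^M)\le-\mu$, and it has a certificate of size $s+3N^2$. Apply Lemma~\ref{lem:rank} with $\xi=\kappa/8$ and $R=N$. The matrix in that lemma is
\[
\|x^U-y^M\|^2-4\mu^2+\xi=\kappa\big(\cut(U,M)-\tfrac12\big).
\]
Its nonnegative rank is $2^{\Omega(N)}$ by Fact~\ref{fact:matching}, while the lemma bounds it by a polynomial in $s$ and $N$. Hence $s\ge2^{cN}$ for large $N$.
\end{proof}

This argument uses only the margin of $f$, so it also proves the statement on classification in Section~\ref{sec:lower}.

\begin{proof}[Proof of Theorem~\ref{thm:single}]
For large $j$, put $N_j=2^j+1$ and $\rho_j=1/(10j^2)$. Since $\sum_j6\rho_j<1$, there are disjoint cubes $K_j=z_j+[-3\rho_j,3\rho_j]^{48}$ inside $[-1,1]^{48}$. Regard $z_j$ as a constant image, and define
\[
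F_*(x)=\sum_j\rho_j\,F_{N_j}\big((x-z_j)/\rho_j\big).
\]
The $j$-th term vanishes at a domino unless both of its pixels have values in $K_j$. Therefore the series converges uniformly. For the same reason, the Jacobians of different terms occupy disjoint rows and disjoint columns. Each of them has norm at most 1, so every partial sum is 1-Lipschitz, and so is $F_*$.

Suppose that a layerwise network $g$ of size $s$ $\epsilon$-approximates $F_*$. On $N_j\times N_j$ images, the map $x\mapsto g(z_j+\rho_jx)/\rho_j$ has a certificate of size $2sN_j^2$, and it approximates $F_{N_j}$ with error $\epsilon/\rho_j$. Theorem~\ref{thm:lower} applies whenever $\epsilon\le c\,4^{-j}j^{-3}$. The largest such $j$ has $N_j\ge c\,\epsilon^{-1/2}\log^{-3/2}(1/\epsilon)$, and the claim follows.
\end{proof}

\end{document}
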